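# How Far Can a Moving Threshold Help Active Learning? Tight Bounds for Contextual Search with Binary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Wang (2021) study a contextual search problem in which each arriving item is either skipped or compared once with a chosen threshold. They use the threshold to balance the labels, and thereby avoid Dasgupta's lower bound for active learning when the contexts are nearly uniform. We determine how far this idea reaches. Suppose the context density is at most $C_x$ times the uniform density on the $d$-dimensional ball, and the noise is zero or small. For $d\ge4$ and small $\varepsilon\le 1/d$, the number of queries needed to classify with excess error $\varepsilon$ is
$$\Theta\big(d\cdot\min\{\log(1/\varepsilon)+\log\log C_x,\ 1/\varepsilon\}\big).$$
The upper bound needs neither balanced labels nor a lower bound on the density. The lower bound holds in the presence of both. We also give instances on which $\Theta(d\log(1/\varepsilon))$ queries suffice, while every algorithm restricted to a small fixed set of thresholds needs $\Omega(d/\varepsilon)$. The upper bound extends to unbounded noise of small scale at the cost of one more factor of $d$.

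## 1. Introduction

In contextual search, items arrive with feature vectors $x_i\in\mathbb R^d$ and hidden values $u_i=v(x_i)+\xi_i$, where $v$ is an unknown affine function. The learner may name a threshold $b_i$ and is then told whether $u_i\ge b_i$. Chen, Liu and Wang (2021), henceforth CLW, introduced an active learning version in which items may be skipped and only queries are charged.

The core of their method is a classification result (their Lemma 3): with few queries, one learns which items have value above a reference level. In their dosage application, this means learning which patients need more than a given dose. Dasgupta (2005) showed that selecting samples does not help for such problems in general. CLW avoid his example by first moving the threshold until the labels are balanced, and then holding it fixed. Their analysis requires the context density to lie between $c_x$ and $C_x$ times the uniform density, and its hidden constants grow at least polynomially with $C_x/c_x$.

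It is therefore unclear how much of the gain comes from the threshold and how much from near-uniformity. We answer this question in the setting of Dasgupta's example, where the noise is negligible. The optimal number of queries is
$$n^*\asymp d\cdot\min\{\ln(1/\varepsilon)+\ln\ln C_x,\ 1/\varepsilon\}.\tag{1}$$
Three conclusions follow from our results.

1. A moving threshold makes near-uniformity almost unnecessary. The rate $d\ln(1/\varepsilon)$ of the uniform distribution persists for $c_x=0$ and $C_x=\exp(\mathrm{poly}(1/\varepsilon))$.
2. The assumption cannot be dropped. When $C_x$ is doubly exponential in $1/\varepsilon$, skipping and choosing thresholds together save only a constant factor over passive learning.
3. Balancing the labels is not enough. Already for $C_x=\exp(\mathrm{poly}(1/\varepsilon))$, the scheme of CLW needs $\Omega(d/\varepsilon)$ queries on instances with exactly balanced labels.

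The lower bound hides Dasgupta's example at an unknown order of magnitude. Until the learner finds that magnitude, a threshold query reveals no more than a label. The matching algorithm has three parts.

1. From skipped contexts, it builds a finite set of candidate models, one of which has small *relative* error. The logarithm of the size of this set depends on $C_x$ only through $d\ln\ln C_x$.
2. It predicts each queried value by the median over the surviving candidates, and places the threshold slightly above or below the prediction at random. A bad prediction halves the candidate set with probability $1/2$.
3. A good prediction yields only a one-sided bound, since the item cannot be queried again. We show that $O(d)$ bounds with random sides nevertheless determine the labels of a constant fraction of the undecided contexts.

Our results concern classification, not the uniform estimation of $v$ that CLW derive from it. They count queries and contexts; our algorithms take time exponential in $d$.

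### 1.1. Related work

Cutting-plane and density methods for contextual search make $O(d\log(d/\gamma))$ or $O(d\log(1/\gamma))$ errors of size more than $\gamma$ (Lobel et al. 2018, Paes Leme et al. 2022). Classifying by this route requires $\gamma$ of order $\varepsilon/(C_x\sqrt d)$, so the bound grows like $d\log C_x$. Eq. (1) improves this dependence exponentially. The $\log\log T$ regret of contextual pricing (Liu et al. 2021) has a different source, the asymmetry of the loss.

Other enriched queries have been studied for halfspaces. With comparisons between sample points, Kane et al. (2017) label $m$ points of margin $\gamma$ using $\tilde O(d\log(1/\gamma)\log m)$ queries. With queries at arbitrary synthetic points, Hopkins et al. (2020) need $O(d\log^2 d\,\log(d/\varepsilon))$ queries and no margin. Diakonikolas et al. (2024) and Sharma (2026) compare synthetic queries with label queries on a pool. Our queries concern only the item at hand, once. We show that their cost is doubly logarithmic in the margin, that this cost is additive, and that it cannot be removed.

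We borrow several ideas. Querying only undecided contexts is due to Cohn et al. (1994). Inferring a constant fraction of labels per round follows Kane et al. (2017), and Hopkins et al. (2020) infer labels from approximate ratios of margins. Charging queries to a shrinking candidate set goes back to Fredman (1976) and Littlestone (1988). We also use sample compression (Littlestone and Warmuth 1986), barycentric spanners (Awerbuch and Kleinberg 2008) and volumetric spanners (Hazan and Karnin 2016, Bhaskara et al. 2023). The weight update in Sec. 3.4 is in the spirit of Paes Leme et al. (2022). To our knowledge, neither the $\log\log$ lower bound nor the matching upper bound was known.

### 1.2. Paper organization and notations

Sec. 2 states the model. Sec. 3 presents the algorithms and the lower bound, and Sec. 4 contains the proofs. Two elementary lemmas are in the appendix.

We write $P_U$ and $f_u$ for the uniform distribution on the unit ball of $\mathbb R^d$ and its density. We set $\mathrm{sgn}(0)=1$ and $[k]=\{1,\dots,k\}$. Asymptotic notation may hide the constants $B,c_\xi,C_\xi$ defined below. It never hides dependence on $c_x$ or $C_x$.

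## 2. Problem Formulation and Assumptions

The contexts are i.i.d. from an unknown distribution $P_X$ on the unit ball of $\mathbb R^d$, with $d\ge2$. The values are $u_i=v(x_i)+\xi_i$, where $v(x)=\langle x,w^*\rangle-\mu^*$. The noise variables are i.i.d., independent of the contexts, and have median zero. After seeing $x_i$, the learner either skips it, or chooses $b_i$ and observes $y_i=\mathrm{sgn}(u_i-b_i)$. The item then leaves.

The learner outputs a classifier $h$. We take the reference level to be $0$, since any other level can be absorbed into $\mu^*$. With $\psi(t)=2\Pr[t+\xi\ge0]-1$, the excess error of $h$ over the Bayes classifier $\mathrm{sgn}\,v$ is
$$\Delta\mathrm{err}(h)=\mathbb E\big[\,|\psi(v(x))|\;\mathbf 1\{h(x)\ne\mathrm{sgn}\,v(x)\}\big].\tag{2}$$
The goal is $\Delta\mathrm{err}(h)\le\varepsilon$. We use the following assumptions, whose parameters are known to the learner.

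- **(A1)** $1/B\le\|w^*\|_2\le B$ and $|\mu^*|\le B$, where $B\ge2$.
- **(A2)** $P_X$ has a density $f_x$ with $c_xf_u\le f_x\le C_xf_u$, where $0\le c_x\le1/2$ and $C_x\ge3$.

These are the first two assumptions of CLW, except that we allow $c_x=0$ and state a lower bound on $\|w^*\|_2$. In their paper such a bound follows from the noise assumption.

A one-dimensional marginal of $P_U$ has density at most $\sqrt{(d+1)/(2\pi)}$ (CLW, Lemma 7). A slab of half-width $t$ therefore has $P_U$-measure at most $t\sqrt d$, and
$$\Pr[\,|v(x)|\le t\,]\le BC_x\sqrt d\;t.\tag{3}$$
In particular, $\Pr[|v(x)|\le\gamma_0]\le\varepsilon/4$ for
$$\gamma_0:=\varepsilon/(4BC_x\sqrt d).$$

We consider two alternative noise conditions.

- **(A3)** $|\xi|\le c_0\gamma_0/d^2$, where $c_0\in(0,1)$ is a small absolute constant. This includes $\xi\equiv0$.
- **(A3′)** For some $\sigma\in(0,1]$, the noise has a density that is at most $C_\xi/\sigma$ everywhere and at least $c_\xi/\sigma$ on $[-\sigma,\sigma]$. Here $0<c_\xi\le1/2$ and $C_\xi\ge1$.

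The noise assumption of CLW implies (A3′) with $\sigma=1$, after adjusting constants.

CLW ask that the total number of contexts be polynomial. We allow the much larger budget
$$\bar m:=\exp\big(1/\varepsilon+\sqrt{\ln C_x}\big).$$
Let $n^*$ be the least $n$ such that some algorithm, using at most $n$ queries and $\bar m$ contexts, achieves $\Delta\mathrm{err}(h)\le\varepsilon$ with probability at least $2/3$ on every instance satisfying (A1), (A2) and (A3).

## 3. Active Learning with Moving Thresholds

Put $D=d+1$, $\bar x=(x,-1)$ and $v_\theta(x)=\langle\theta,\bar x\rangle$. Then $v=v_{\theta^*}$ for $\theta^*=(w^*,\mu^*)$. For a resolution $\gamma>0$, define
$$\phi(t)=\operatorname{arsinh}(t/\gamma),\qquad \rho(t)=\sqrt{\gamma^2+t^2},\qquad \ell(t,t')=\min\{1,|\phi(t)-\phi(t')|\}.$$
The map $\phi$ is increasing and $(1/\gamma)$-Lipschitz. The distance $\ell$ measures relative error down to the scale $\gamma$. Indeed, by Lemma 3 in the appendix,
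$$\tfrac12\,\ell(t,t')\le\min\{1,\ |t-t'|/\rho(t')\}\le2\,\ell(t,t').\tag{4}$$

### 3.1. Candidate models with small relative error

The procedure $\mathrm{Candidates}(\alpha,T,\delta)$ makes no queries. It reads $m_0=\lceil4DT/\delta\rceil$ contexts and forms the grid
$$\Gamma=\{t\in[-2B,2B]:\ \phi(t)\in\tfrac{\alpha}{4D}\mathbb Z\}.$$
For each linearly independent subfamily $(\bar x_j)_{j\in S}$ of these contexts and each $(t_j)\in\Gamma^S$, it selects one $\theta$ with $v_\theta(x_j)=t_j$ for all $j\in S$. It returns the set $N$ of selected vectors.

**Lemma 1.** *Let $\alpha\in(0,1/2)$ and suppose $|v|\le2B$ on the unit ball. For any $P_X$,*
$$\ln|N|\le D\ln\big(1+m_0(1+8D\phi(2B)/\alpha)\big).$$
*With probability at least $1-\delta/4$, some $\theta^\circ\in N$ satisfies $|\phi(v_{\theta^\circ}(x))-\phi(v(x))|\le\alpha$ at each of the next $T$ contexts.*

The double logarithm enters here, because $\phi(2B)$ grows like $\ln(B/\gamma)$.

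### 3.2. Inference from one-sided bounds

The next lemma is what makes one query per item sufficient. It assumes nothing about the distribution $Q$, and the set $G$ may depend on all the random variables.

**Lemma 2.** *There is an absolute integer constant $C_0$ with the following property. Let $k=C_0D$. Let $a_1,\dots,a_k$ be i.i.d. from a distribution $Q$ on $\mathbb R^D$, and let $\omega_1,\dots,\omega_k$ be uniform signs, independent of each other and of the $a_i$. For $G\subseteq[k]$ put*
$$Z_G=\{z\in\mathbb R^D:\ \omega_i\langle z,a_i\rangle\le1\text{ for all }i\in G\}.$$
*With probability at least $3/4$, every $G$ with $|G|\ge31k/32$ satisfies*
$$Q\big(\{a:\ |\langle z,a\rangle|\le2kD\text{ for all }z\in Z_G\}\big)\ge1/2.$$

Algorithm 1 maintains a set $V$ of surviving candidates, used to predict values. It also maintains a polyhedron $K$ of models consistent with the feedback, used to decide what to skip.

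---

**Algorithm 1.** Input: $\varepsilon,\delta,\gamma$ and a number of epochs $E$.

1. Set $k=C_0D$, $\alpha=1/(60kD)$ and $T=\lceil4kE/(\varepsilon\delta)\rceil$.
2. Set $N\leftarrow\mathrm{Candidates}(\alpha,T,\delta)$, $V\leftarrow N$ and $K\leftarrow\mathbb R^D$.
3. For $e=1,\dots,E$, let $R_e$ be the set of $x$ for which $\mathrm{sgn}\,v_\theta(x)$ is not constant over the current $K$. Keeping $R_e$ fixed, repeat $k$ times:
   - Skip contexts until one arrives with $x\in R_e$.
   - Let $c$ be a median of $(\phi(v_\theta(x)))_{\theta\in V}$, or $0$ if $V$ is empty.
   - Draw a uniform sign $\omega$, query $b=\phi^{-1}(c+3\alpha\omega)$ and observe $y$.
   - Set $K\leftarrow\{\theta\in K:\ y(v_\theta(x)-b)\ge-\alpha\gamma\}$.
   - If $y=\omega$, set $V\leftarrow\{\theta\in V:\ \omega(\phi(v_\theta(x))-c)>0\}$.
4. Stop when Step 3 ends or has processed $T$ contexts. Output $h=\mathrm{sgn}\,v_\theta$ for any $\theta\in K$.

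---

### 3.3. Sample complexity analysis and a matching lower bound

The upper bound needs only a weak margin condition. By (3), this condition holds with $\gamma=\gamma_0$ under (A1) and (A2).

**Theorem 1.** *Let $\varepsilon,\delta,\gamma\in(0,1/2)$ and $\Lambda=\ln(d/(\varepsilon\delta))+\ln\ln(B/\gamma)$. Suppose $\|w^*\|_2,|\mu^*|\le B$ and $|\xi|\le c_0\gamma/d^2$. Let $P_X$ be any distribution with $\Pr[|v(x)|\le\gamma]\le\varepsilon/4$. For a suitable $E\asymp\Lambda$, Algorithm 1 uses*
$$O(d\Lambda)\ \text{queries}\qquad\text{and}\qquad O\big(d^2\Lambda/(\varepsilon\delta^2)\big)\ \text{contexts}.$$
*With probability at least $1-\delta$, its output satisfies $\Pr_x[h(x)\ne\mathrm{sgn}\,v(x)]\le\varepsilon$.*

Call an instance *balanced* if $\mu^*=0$, $\|w^*\|_2\in[1/2,2]$, and $P_X$ is symmetric under $x\mapsto-x$ and satisfies (A2) with $c_x=1/2$. Each sign of $v(x)$ then has probability exactly $1/2$.

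**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $d\ge4$ and $\varepsilon\le\min\{\varepsilon_0,1/d\}$, and fix any noise distribution. Suppose an algorithm uses at most $n$ queries and $\bar m$ contexts, and on every balanced instance achieves*
$$\Pr_x\big[h(x)\ne\mathrm{sgn}\,v(x),\ |v(x)|>\gamma_0\big]\le\varepsilon\tag{5}$$
*with probability at least $2/3$. Then:*

*(i) $n\ge c\,d\min\{\ln(1/\varepsilon)+\ln\ln C_x,\ 1/\varepsilon\}$.*

*(ii) If $\xi\equiv0$, $\ln C_x\ge\varepsilon^{-8}$, and all thresholds belong to a fixed set of at most $(\ln C_x)^{1/4}$ numbers, then $n\ge c\,d/\varepsilon$.*

*Both bounds hold even if the algorithm knows $P_X$, sees all contexts in advance, and may query a context repeatedly.*

**Corollary 1.** *Eq. (1) holds for all $d\ge4$, $c_x\in[0,1/2]$, $C_x\ge3$ and $\varepsilon\le\min\{\varepsilon_1,1/d\}$. The constant $\varepsilon_1>0$ and the implied constants depend only on $B$.*

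**Remark 1.** The tri-section search of CLW shrinks $[-B,B]$ by a factor $2/3$ per step, in one of two ways, until its length is at most $0.1/\sqrt{d-1}$. All thresholds that their algorithm can use therefore lie in a fixed set of size $O(B^2d)$. Take $\xi\equiv0$, $\ln C_x=\varepsilon^{-8}$ and $\varepsilon$ small. By Theorem 2(ii), their scheme needs $\Omega(d/\varepsilon)$ queries, whatever rule selects the samples and fits the classifier. Algorithm 1 needs $O(d\ln(1/\varepsilon))$. This does not contradict their theorem, which treats $C_x$ as a constant.

### 3.4. Unbounded noise

Under (A3′) any answer may be wrong, so we replace elimination by weights. Let $A=BC_x\sqrt d$ and set
$$t_0=\max\Big\{\frac{\varepsilon}{2A},\ \sqrt{\frac{\varepsilon\sigma}{4C_\xi A}}\Big\},\qquad\gamma=\max\{\sigma,t_0\},\qquad\lambda=\frac{c_\xi}{2}.$$
Let $g_\theta(x,b)$ be $\phi(v_\theta(x))-\phi(b)$ clipped to $[-1,1]$.

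---

**Algorithm 2.** Input: $\varepsilon\le1/d$, $\delta$ and a number of rounds $J$.

1. Set $k=\lceil8/\varepsilon\rceil$, $p=2(d+2)$ and $N\leftarrow\mathrm{Candidates}(1/J,kJ,\delta)$. Give each $\theta\in N$ the weight $\pi(\theta)=1$.
2. For $j=1,\dots,J$:
   - For every $x$, define $b_j(x)$ as the smallest root $b$ of $\sum_\theta\pi(\theta)g_\theta(x,b)=0$.
   - Read contexts $x_1,\dots,x_k$, skipping the first $k-1$. Put $a_i=(\bar x_i,b_j(x_i))/\rho(b_j(x_i))\in\mathbb R^{d+2}$.
   - Choose $S$ uniformly among the $p$-subsets of $[k]$ that satisfy Lemma 4(b) for these vectors.
   - If $k\notin S$, skip $x_k$. Otherwise query it at $b_j(x_k)$, observe $y$, and multiply each $\pi(\theta)$ by $1+\lambda y\,g_\theta(x_k,b_j(x_k))$.
3. Output the majority vote of $\mathrm{sgn}\,b_1,\dots,\mathrm{sgn}\,b_J$. Abort if more than $2Jp/k$ queries are called for.

---

**Theorem 3.** *Assume (A1), (A2) and (A3′), and let $\varepsilon\le1/d$ and $\delta\in(0,1/2)$. Put*
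$$\nu=1+\sqrt d\,C_x\sigma/\varepsilon,\qquad\Lambda'=\ln(d\nu/(\varepsilon\delta))+\ln\ln C_x.$$
*For a suitable $J\asymp kd\nu\Lambda'$, Algorithm 2 uses $O(d^2\nu\Lambda')$ queries and $O(d^2\nu\Lambda'/(\varepsilon^2\delta))$ contexts. It achieves $\Delta\mathrm{err}(h)\le\varepsilon$ with probability at least $1-\delta$.*

**Remark 2.** If $\sigma\le\gamma_0$, then $\nu\le2$, and $|\psi(t)|\ge2c_\xi$ for $|t|>\gamma_0$. Apply Theorem 2 with $\varepsilon/(2c_\xi)$ in place of $\varepsilon$. It shows that Theorem 3 is optimal for fixed $d\ge4$, constant $\delta$, small $\varepsilon$ and $\ln\ln C_x\le1/\varepsilon$. For growing $d$, a gap of a factor $d$ remains.

**Remark 3.** At $\sigma=1$, Theorem 3 gives $\tilde O(d^{5/2}C_x/\varepsilon)$ queries. This exceeds the bound stated in Lemma 3 of CLW by a factor $\sqrt d$, but it holds for unbalanced labels and for $c_x=0$.

The factor $C_x\sigma/\varepsilon$ is necessary whenever $18\varepsilon\le C_x\sigma\le1/(18\varepsilon)$. To see this, take logistic noise of scale $\sigma$, and let $t=\sqrt{18\varepsilon\sigma/C_x}\le\min\{\sigma,1/C_x\}$. Mix $P_U$ with $P_U(\cdot\mid|\langle x,e_1\rangle|\le t)$, giving the latter weight $C_xt/2$. The slab has $P_U$-measure at least $t$, so (A2) holds.

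Take $w^*=e_1$ and $\mu^*=\pm2t$. On the slab, the two Bayes classifiers are opposite and $|\psi(v(x))|\ge\tanh(t/(2\sigma))\ge t/(3\sigma)$. Hence the two excess errors of any $h$ sum to at least $3\varepsilon$. At any query the two logits differ by $4t/\sigma$, so the query contributes Kullback–Leibler divergence at most $2t^2/\sigma^2$. Pinsker's inequality gives $n=\Omega(C_x\sigma/\varepsilon)$.

## 4. Technical Proofs

### 4.1. Proof of results in Secs. 3.1 and 3.2

#### 4.1.1. Proof of Lemma 1

We have $|\Gamma|\le1+8D\phi(2B)/\alpha$. Each candidate is specified by at most $D$ pairs consisting of a context and a grid value. This gives the bound on $|N|$.

Consider all $m_0+T$ contexts and put $a_i=\bar x_i/\rho(v(x_i))$. Choose $S$ uniformly among the index sets satisfying Lemma 4(a) for these vectors. By exchangeability, each index lies in $S$ with probability at most $D/(m_0+T)$. So with probability at least $1-\delta/4$, the set $S$ contains none of the last $T$ indices.

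On this event, choose $t_j\in\Gamma$ with $|\phi(t_j)-\phi(v(x_j))|\le\alpha/(4D)$ for each $j\in S$. Let $\theta^\circ\in N$ be the corresponding candidate. By (4), $|\langle\theta^\circ-\theta^*,a_j\rangle|\le\alpha/(2D)$ for $j\in S$. By Lemma 4(a), $|\langle\theta^\circ-\theta^*,a_i\rangle|\le\alpha/2$ for every $i$. Applying (4) again gives $\ell(v_{\theta^\circ}(x_i),v(x_i))\le\alpha<1$. ∎

#### 4.1.2. Proof of Lemma 2

We take $C_0\ge8$ and define two events.

*Event 1: every $z$ with $|\langle z,a_i\rangle|>1$ for at least $k/8$ indices has $\omega_i\langle z,a_i\rangle>1$ for more than $k/32$ indices.*

Condition on the $a_i$. Associate with $z$ the pattern in $\{-1,0,1\}^k$ whose $i$-th entry is $\mathrm{sgn}\langle z,a_i\rangle\cdot\mathbf 1\{|\langle z,a_i\rangle|>1\}$. A pattern is determined by two subsets of the sample cut out by affine halfspaces. These halfspaces have VC dimension $D+1\le2D$, so Sauer's lemma leaves at most $(eC_0)^{4D}$ patterns.

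Fix a pattern with $t\ge k/8$ nonzero entries. By Hoeffding's inequality, it agrees with $\omega$ in at most $t/4$ places with probability at most $e^{-t/8}$. Thus Event 1 fails with probability at most $(eC_0)^{4D}e^{-k/64}$.

For $S\subseteq[k]$, let $\Pi_S=\{\sum_{j\in S}c_ja_j:\ |c_j|\le1\}$.

*Event 2: if $|S|\le D$ and $a_i\in\Pi_S$ for at least $3k/4$ indices, then $Q(\Pi_S)\ge1/2$.*

Fix $S$ and condition on $(a_j)_{j\in S}$ with $Q(\Pi_S)<1/2$. A violation requires at least $3k/4-D\ge5k/8$ of the other points to fall in $\Pi_S$. By Hoeffding's inequality, this has probability at most $e^{-k/32}$. Thus Event 2 fails with probability at most $(eC_0)^De^{-k/32}$.

For large $C_0$, both events hold with probability at least $3/4$. Assume that they do, and fix $G$. By Event 1,
$$\text{every }z\in Z_G\text{ has }|\langle z,a_i\rangle|>1\text{ for fewer than }k/8\text{ indices}.\tag{6}$$

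The exceptional indices in (6) depend on $z$. We remove this dependence using convexity. Let $U$ be the set of $i\in G$ for which some $z_i\in Z_G$ has $|\langle z_i,a_i\rangle|>2k$. Necessarily $\omega_i\langle z_i,a_i\rangle<-2k$. If $U$ is nonempty, the average $\bar z$ of $(z_i)_{i\in U}$ lies in $Z_G$, and
$$\omega_i\langle\bar z,a_i\rangle<\frac{-2k+|U|}{|U|}\le-1\qquad\text{for all }i\in U.$$
By (6), $|U|<k/8$. Hence $|G\setminus U|\ge3k/4$.

By Lemma 4(a), there is $S\subseteq G\setminus U$ with $|S|\le D$ such that $a_i\in\Pi_S$ for all $i\in G\setminus U$. Event 2 gives $Q(\Pi_S)\ge1/2$. Since $S\subseteq G\setminus U$, we have $|\langle z,a\rangle|\le2kD$ for all $a\in\Pi_S$ and $z\in Z_G$. ∎

### 4.2. Proof of Theorem 1

Take $c_0\le1/(240C_0)$, so that $|\xi|\le\alpha\gamma$. Then $\theta^*\in K$ at all times, and $|\phi(u)-\phi(v(x))|\le\alpha$ for every item.

The regions $R_e$ decrease with $e$. Once $R_e$ has been computed, the final classifier can err only inside it. Call epoch $e$ *live* if $P_X(R_e)>\varepsilon$. We analyze the run that ignores the limit $T$ and stops after $E$ epochs or before the first epoch that is not live. It suffices to show that this run processes at most $T$ contexts and ends with an undecided region of mass at most $\varepsilon$.

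**Surprises.** Call a query a *surprise* if $y=\omega$. A surprise removes at least half of $V$. It also implies $\omega(\phi(u)-c)\ge3\alpha$. On the event of Lemma 1, within the first $T$ contexts, we then have $\omega(\phi(v_{\theta^\circ}(x))-c)\ge\alpha$, so $\theta^\circ$ survives. Hence these contexts produce at most $\log_2|N|$ surprises.

Call a query *accurate* if $-3\alpha\le\phi(u)-c<3\alpha$. This property is determined before $\omega$ is drawn. An accurate query has $y=-\omega$. For an inaccurate query, $y$ does not depend on $\omega$, so the query is a surprise with conditional probability $1/2$.

**Progress in one epoch.** Condition on the history before a live epoch $e$. Its contexts $x_1,\dots,x_k$ are i.i.d. from $P_X(\cdot\mid R_e)$ and independent of its signs. So the conclusion of Lemma 2 holds for $a_i=\bar x_i/\rho(v(x_i))$ with probability at least $3/4$. Suppose that it holds and that at most $k/32$ queries of the epoch are inaccurate. Let $G$ be the set of accurate ones.

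For $i\in G$ we have $|\phi(b_i)-\phi(v(x_i))|\le7\alpha$. By (4), $|b_i-v(x_i)|\le14\alpha\rho(v(x_i))$. Every $\theta$ remaining in $K$ after the epoch satisfies $\omega_i(v_\theta(x_i)-b_i)\le\alpha\gamma$. Since $\gamma\le\rho(v(x_i))$, it follows that
$$\omega_i\langle\theta-\theta^*,a_i\rangle\le15\alpha\qquad\text{for all }i\in G.$$
Thus $(\theta-\theta^*)/(15\alpha)\in Z_G$. By Lemma 2, on a subset carrying at least half the mass of $R_e$,
$$|v_\theta(x)-v(x)|\le30\alpha kD\,\rho(v(x))=\rho(v(x))/2\qquad\text{for all }\theta\in K.$$
If also $|v(x)|>\gamma$, the right side is less than $|v(x)|$, so $x\notin R_{e+1}$. Therefore
$$P_X(R_{e+1})\le\tfrac12P_X(R_e)+\varepsilon/4\le\tfrac34P_X(R_e).\tag{7}$$

**Counting epochs.** Let $E=128\lceil C_1\Lambda\rceil$ and $j_0=kE/128$. Lemma 1 gives $\ln|N|=O(D(\Lambda+\ln C_1))$. For a large absolute constant $C_1$ we therefore have
$$j_0/4\ge\log_2|N|,\qquad(3/4)^{E/4}\le\varepsilon,\qquad\max\{e^{-E/8},e^{-j_0/8}\}\le\delta/4.$$
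Each of the following events fails with probability at most $\delta/4$.

1. The event of Lemma 1 holds.
2. The run processes at most $T$ contexts. Their expected number is at most $kE/\varepsilon$, so Markov's inequality applies.
3. The conclusion of Lemma 2 fails in at most $E/2$ epochs. This follows from the Azuma–Hoeffding inequality.
4. If there are at least $j_0$ inaccurate queries, more than $j_0/4$ of the first $j_0$ are surprises. This follows from Hoeffding's inequality.

On events 1, 2 and 4 there are fewer than $j_0$ inaccurate queries. So fewer than $E/4$ epochs contain more than $k/32$ of them. If all $E$ epochs are live, event 3 shows that (7) holds at least $E/4$ times, and the final undecided region has mass at most $\varepsilon$. If some epoch is not live, this is true by definition.

The algorithm makes at most $kE=O(d\Lambda)$ queries and reads at most $m_0+T=O(d^2\Lambda/(\varepsilon\delta^2))$ contexts. ∎

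### 4.3. Proof of Theorem 2

Once the contexts, the noise and the algorithm's random bits are fixed, the algorithm is a binary decision tree of depth at most $n$. Each internal node asks whether $v(x)\ge b'$ for a fixed context $x$ and a fixed *level* $b'=b-\xi$. Each leaf carries a classifier.

#### 4.3.1. The counting bound

Take $P_X=P_U$. For an absolute constant $c'>0$, there are at least $(c'/\varepsilon)^{d-1}$ unit vectors with pairwise angles greater than $4\pi\varepsilon$. Their halfspaces disagree pairwise on mass greater than $4\varepsilon$. By (3), a classifier satisfying (5) errs on mass at most $5\varepsilon/4$, so it succeeds for at most one of these vectors.

Drawing $w^*$ uniformly among them gives $2^n\ge\frac23(c'/\varepsilon)^{d-1}$. Hence $n=\Omega(d\ln(1/\varepsilon))$.

Write $L=\ln C_x$. The counting bound proves (i) when $L<\varepsilon^{-8}$. From now on we assume $L\ge\varepsilon^{-8}$.

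#### 4.3.2. The hard instances

Set
$$r=\lfloor(d-1)/3\rfloor,\qquad M=\lfloor1/(8\varepsilon)\rfloor,\qquad H=\lceil16L^{1/4}\rceil,\qquad\beta=1/(4M^2).$$
Let $q=\lfloor\min\{M/32,\frac14\log_2L\}\rfloor$ for part (i), and $q=\lfloor M/32\rfloor$ for part (ii). For small $\varepsilon_0$ we have $q\ge1$ and $(q+1)/M\le1/16$.

We assume $n\le rq/4$ and show that the success probability is at most $1/2$. Since $r\ge d/6$, this and the counting bound prove both parts. Put
$$\tau=2^{-n-8}/(\bar md),\qquad\eta=2^{-n-4}\tau\beta^{H+1}.$$

Reserve the first coordinate, and form $r$ disjoint blocks of three coordinates from the others. For $j\in[M]$, define vectors supported on block $t$ by
$$z_{t,j}=\tfrac12\big(\cos\tfrac{2\pi j}M,\ \sin\tfrac{2\pi j}M,\ 1\big),\qquad g_{t,j}=\big(\cos\tfrac{2\pi j}M,\ \sin\tfrac{2\pi j}M,\ -\cos\tfrac\pi M\big).$$
This is Dasgupta's circle in homogeneous coordinates. The inner product
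$$\langle g_{t,i},z_{t,j}\rangle=\tfrac12\big(\cos\tfrac{2\pi(i-j)}M-\cos\tfrac\pi M\big)$$
is positive exactly when $i=j$. Its absolute value is at most $1$ and at least $\sin^2(\pi/(2M))\ge1/M^2$.

With probability $1/2$, a context is a *background* point drawn from $P_U$. Otherwise it is uniform in one of the $2rM$ balls of radius $\eta$ centered at the points $\pm z_{t,j}$, with the ball chosen uniformly. This distribution is symmetric, and its density lies between $f_u/2$ and $\eta^{-d}f_u$.

We have $d,M\le1/\varepsilon\le L^{1/8}$, so $n\le L^{1/4}$ and $\ln\bar m\le2\sqrt L$. Consequently
$$d\ln(1/\eta)=d\big[(2n+12)\ln2+\ln(\bar md)+(H+1)\ln(4M^2)\big]=O(L^{5/8}).$$
For small $\varepsilon_0$ this is at most $L$, so (A2) holds.

Independently draw uniform indices $I_t\in[M]$, uniform scales $S_t\in[H]$, and uniform multipliers $A_0,\dots,A_r\in[1/2,1]$. Let $\mu^*=0$ and
$$w^*=A_0e_1+\sum_{t=1}^rA_t\,\tau\beta^{S_t}g_{t,I_t}.$$
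The sum has norm at most $\tau\sqrt d\le1$, so the instance is balanced.

Define the *ideal value* $\tilde v$ of a background context $x$ to be $A_0\langle x,e_1\rangle$. For any other context, let $\tilde v$ be the value of $v$ at the center of its ball. Then $|v(x)-\tilde v|$ is at most $\tau\sqrt d$ in the first case and at most $2\eta$ in the second. For a ball in block $t$,
$$|\tilde v|\in\mathcal J_{S_t},\qquad\text{where }\mathcal J_s:=[2\tau\beta^{s+1},\ \tau\beta^s].$$
The intervals $\mathcal J_1,\dots,\mathcal J_H$ are disjoint. On each ball, $v$ has the sign of $\tilde v$, and $|v|\ge\eta\ge1/C_x>\gamma_0$.

#### 4.3.3. Replacing true values by ideal values

Let $\zeta=1/(8\bar m\sqrt d)$. With probability at least $7/8$, every background context among the first $\bar m$ contexts has $|\langle x,e_1\rangle|\ge\zeta$. Fix such a sequence of contexts, together with the mixture components that produced them. Also fix the noise and the algorithm's random bits. Only $w^*$ remains random.

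Fix a node of the tree, with level $b'$. Its true and ideal answers can differ only if $|\tilde v-b'|\le|v(x)-\tilde v|$.

- For a background context, $\tilde v$ is uniform on an interval of length at least $\zeta/2$. The answers differ with probability at most $4\tau\sqrt d/\zeta=2^{-n-3}$.
- For a context in block $t$, given $(I_t,S_t)$, $\tilde v$ is uniform on an interval of length at least $2\tau\beta^{H+1}$. The answers differ with probability at most $4\eta/(2\tau\beta^{H+1})=2^{-n-3}$.

The tree has fewer than $2^n$ internal nodes. So with probability at least $7/8$, the true run coincides with the *ideal run*, in which every node is answered using $\tilde v$.

#### 4.3.4. Analysis of the ideal run

Each $i\in[M]$ determines a labeling of the balls in block $t$. Given $h$, let $\hat I_t$ be the index whose labeling disagrees with $h$ on the least mass, breaking ties by a fixed rule. Two distinct labelings differ on four balls, of total weight $1/(rM)$. Thus $\hat I_t\ne I_t$ forces an error of mass at least $1/(2rM)\ge4\varepsilon/r$ in that block. If (5) holds, at most $r/4$ blocks are decoded incorrectly.

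Call block $t$ *cheaply solved* if $\hat I_t=I_t$ and at most $q$ queries concern its balls. At most $r/4$ blocks receive more than $q$ queries. So success requires at least $r/2$ cheaply solved blocks.

Fix $t$, and condition on all hidden variables except $(I_t,S_t,A_t)$. In the ideal run, all answers outside block $t$ are now fixed. The tree therefore reduces to one that queries only block $t$. Truncate it after $q$ queries.

The truncated tree uses at most $L^{1/4}$ distinct levels. In (i) this is because it has fewer than $2^q$ internal nodes, and in (ii) it holds by hypothesis. The absolute value of each level lies in at most one $\mathcal J_s$. So with probability at least $1-L^{1/4}/H\ge15/16$, none lies in $\mathcal J_{S_t}$.

Condition on such a value of $S_t$; the index $I_t$ is still uniform. The answer at each node now depends only on the sign of $\tilde v$. For a ball centered at $\pm z_{t,j}$, it therefore depends only on whether $I_t=j$. Follow the path on which every such question is resolved as $I_t\ne j$. This path tests at most $q$ indices and ends with at most one guess. The block can be cheaply solved only if $I_t$ is one of these indices, which has probability at most $(q+1)/M\le1/16$.

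Each block is thus cheaply solved in the ideal run with probability at most $1/8$. By Markov's inequality, at least $r/2$ blocks are cheaply solved with probability at most $1/4$. Adding the two exceptional events of Sec. 4.3.3, the success probability is at most $1/4+1/8+1/8=1/2$. ∎

### 4.4. Proof of Corollary 1

Under (A3), $|\psi(t)|=1$ for $|t|>\gamma_0$. So $\Delta\mathrm{err}(h)\le\varepsilon$ implies (5), and Theorem 2(i) gives the lower bound.

For the upper bound, apply Theorem 1 with $\gamma=\gamma_0$ and $\delta=1/3$. Since $d\le1/\varepsilon$, we have $\Lambda=O(\ln(1/\varepsilon)+\ln\ln C_x)$.

For the other term of the minimum, we use the theorem of Hanneke (2016). It states that a class of VC dimension $D$ can be learned to error $\varepsilon$ with confidence $1-\delta$ from $O((D+\ln(1/\delta))/\varepsilon)$ correctly labeled i.i.d. examples. Take $\delta=0.1$, and query that many contexts at $b=0$. By (3) and (A3), each answer differs from $\mathrm{sgn}\,v(x)$ with probability at most $c_0\varepsilon/(4d^2)$. For small $c_0$, all answers are correct with probability at least $0.9$.

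Both algorithms read at most $\bar m$ contexts when $\varepsilon_1$ is small. ∎

### 4.5. Proof of Theorem 3

Let $J=\lceil C_2kd\nu\Lambda'\rceil$, where $C_2$ is a large constant. Since $\gamma\ge\varepsilon/(2A)$, Lemma 1 gives $\ln|N|=O(d(\Lambda'+\ln C_2))$. The roots $b_j(x)$ exist by continuity. We analyze the run without the abort rule.

By exchangeability, each round makes a query with conditional probability $p/k$. By the Chernoff bound, the limit $2Jp/k=O(d^2\nu\Lambda')$ is exceeded with probability at most $\delta/4$. The number of contexts is $m_0+kJ$, which is as claimed.

Let $X_j=\ell(v(x_k),b_j(x_k))^2$ if round $j$ makes a query, and $X_j=0$ otherwise.

**The total loss is small.** By the choice of $b_j$, the total weight always equals $|N|$. Consider a query $(x,b)$ and a candidate $\theta$. Write $g=g_\theta(x,b)$, and let $\psi=\psi(v(x)-b)$ be the conditional mean of $y$. Since $\lambda\le1/4$,
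$$\mathbb E\big[(1+\lambda yg)^{-1}\big]=\frac{1-\lambda\psi g}{1-\lambda^2g^2}\le\exp(-\lambda\psi g+2\lambda^2g^2).$$
Given $N$, the process $\pi(\theta)^{-1}\exp\big(\sum(\lambda\psi g-2\lambda^2g^2)\big)$ is therefore a supermartingale starting at $1$, where the sum runs over the queries so far. We use Markov's inequality, a union bound and $\pi(\theta)\le|N|$. With probability at least $1-\delta/4$, at the end of the run,
$$\sum(\lambda\psi g-2\lambda^2g^2)\le\ln(4|N|^2/\delta)\qquad\text{for all }\theta\in N.\tag{8}$$

Write $\ell=\ell(v(x),b)$. By (A3′) and $\gamma\ge\sigma$, we have $|\psi|\ge2c_\xi\min\{1,|v(x)-b|/\sigma\}\ge2c_\xi\ell$. The number $g_{\theta^*}(x,b)$ has absolute value $\ell$ and the same sign as $\psi$. On the event of Lemma 1, $g=g_{\theta^\circ}(x,b)$ differs from it by at most $1/J$. Hence $\psi g\ge2c_\xi\ell^2-1/J$ and $g^2\le\ell^2+2/J$.

Each term of (8) for $\theta^\circ$ is thus at least $c_\xi^2\ell^2/2-1/J$, and
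$$\sum_jX_j\le2c_\xi^{-2}\big(1+\ln(4|N|^2/\delta)\big).\tag{9}$$

**A poor predictor incurs loss.** Let $\kappa=t_0/(2\gamma)\le1/2$, so that $\kappa^{-2}=O(\nu)$. Call round $j$ *poor* if $\Pr_x[\ell(v(x),b_j(x))\ge\kappa]>\varepsilon/8$. In a poor round, with probability at least $1/2$, some context $x_i$ has $\ell(v(x_i),b_j(x_i))\ge\kappa$.

The normalized residuals are linear in the vectors $a_i$:
$$r_i:=\frac{v(x_i)-b_j(x_i)}{\rho(b_j(x_i))}=\langle(\theta^*,-1),a_i\rangle.$$
In the event just described, (4) gives $\max_i|r_i|\ge\kappa/2$. Lemma 4(b) then gives $\sum_{i\in S}\min\{1,r_i^2\}\ge\kappa^2/4$. By (4) again, $\sum_{i\in S}\ell(v(x_i),b_j(x_i))^2\ge\kappa^2/16$. Exchangeability yields
$$\mathbb E[X_j\mid\text{past}]\ge\kappa^2/(32k)\qquad\text{in every poor round}.$$

For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/4$,
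$$\sum_j\mathbb E[X_j\mid\text{past}]\le2\sum_jX_j+2\ln(4/\delta).$$
Together with (9), this bounds the number of poor rounds by $O(k\nu d(\Lambda'+\ln C_2))$. For large $C_2$, that is at most $J/4$.

**The majority vote.** Suppose $|v(x)|>t_0$ and $\mathrm{sgn}\,b_j(x)\ne\mathrm{sgn}\,v(x)$. Then $\ell(v(x),b_j(x))\ge\operatorname{arsinh}(t_0/\gamma)\ge\kappa$. If the vote is wrong at such an $x$, at least $J/4$ rounds that are not poor are wrong there. By Markov's inequality, these $x$ have mass at most $(J\varepsilon/8)/(J/4)=\varepsilon/2$.

By (2), (3) and (A3′), the contexts with $|v(x)|\le t_0$ contribute at most $At_0\min\{1,2C_\xi t_0/\sigma\}\le\varepsilon/2$ to the excess error. The four failure probabilities sum to at most $\delta$. ∎

## 5. Conclusions

With negligible noise, one freely chosen threshold per item reduces the price of a non-uniform context distribution to an additive $d\log\log C_x$ queries. This price is unavoidable, even with balanced labels, until it reaches the cost of passive learning.

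Two questions remain open. First, under unbounded noise of small scale, our upper and lower bounds differ by a factor of $d$. Second, we do not know whether the optimal number of queries can be attained in polynomial time.

## Appendix. Some technical lemmas

**Lemma 3.** *Inequality (4) holds for all real $t,t'$.*

*Proof.* We have $t=\gamma\sinh\phi(t)$ and $\rho(t)=\gamma\cosh\phi(t)$. Also, $e^{-|u|}\le\cosh(c+u)/\cosh c\le e^{|u|}$ for all $c,u$. With $\Delta=|\phi(t)-\phi(t')|$, integration gives
$$1-e^{-\Delta}\le|t-t'|/\rho(t')\le e^\Delta-1.$$
Finally, $1-e^{-\Delta}\ge\frac12\min\{1,\Delta\}$, and $e^\Delta-1\le2\Delta$ for $\Delta\le1$. ∎

The next lemma is known. Part (a) is from Awerbuch and Kleinberg (2008). For part (b), see Hazan and Karnin (2016) and Bhaskara et al. (2023). We include proofs for completeness.

**Lemma 4.** *Let $a_1,\dots,a_k\in\mathbb R^s$.*

*(a) There is a linearly independent subfamily $(a_j)_{j\in S}$ such that every $a_i$ is a combination of it with coefficients in $[-1,1]$.*

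*(b) If $k\ge2s$, there is $S\subseteq[k]$ with $|S|=2s$ such that $\max_i\langle z,a_i\rangle^2\le\sum_{j\in S}\langle z,a_j\rangle^2$ for all $z$.*

*Proof.* Work in the span of the vectors, which we may assume is nonzero. For (a), choose a basis among them with the largest absolute determinant, and apply Cramer's rule.

For (b), choose $S$ of size $2s$ to maximize the determinant of $W=\sum_{j\in S}a_ja_j^\top$. Put $h_{ij}=a_i^\top W^{-1}a_j$. Since $\sum_{j\in S}h_{jj}\le s$, some $j\in S$ has $h_{jj}\le1/2$. Replacing this $j$ by $i\notin S$ multiplies the determinant by $(1+h_{ii})(1-h_{jj})+h_{ij}^2$, which must be at most $1$. So $h_{ii}\le1$, and the Cauchy–Schwarz inequality gives $\langle z,a_i\rangle^2\le z^\top Wz$. For $i\in S$ the claim is immediate. ∎

## References

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1).

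Bhaskara, A., S. Mahabadi, A. Vakilian. 2023. Tight bounds for volumetric spanners and applications. *NeurIPS*.

Chen, X., Q. Liu, Y. Wang. 2021. Active learning for contextual search with binary feedback. arXiv:2110.01072.

Cohn, D., L. Atlas, R. Ladner. 1994. Improving generalization with active learning. *Machine Learning* 15(2).

Dasgupta, S. 2005. Coarse sample complexity bounds for active learning. *NeurIPS*. See also Analysis of a greedy active learning strategy, *NeurIPS* 2004.

Diakonikolas, I., D. Kane, M. Ma. 2024. Active learning of general halfspaces: Label queries vs membership queries. *NeurIPS*.

Fredman, M. 1976. How good is the information theory bound in sorting? *Theoretical Computer Science* 1(4).

Hanneke, S. 2016. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research* 17.

Hazan, E., Z. Karnin. 2016. Volumetric spanners: An efficient exploration basis for learning. *Journal of Machine Learning Research* 17.

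Hopkins, M., D. Kane, S. Lovett, G. Mahajan. 2020. Point location and active learning: Learning halfspaces almost optimally. *FOCS*. arXiv:2004.11380.

Kane, D., S. Lovett, S. Moran, J. Zhang. 2017. Active classification with comparison queries. *FOCS*. arXiv:1704.03564.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2(4).

Littlestone, N., M. Warmuth. 1986. Relating data compression and learnability. Manuscript.

Liu, A., R. Paes Leme, J. Schneider. 2021. Optimal contextual pricing and extensions. *SODA*. arXiv:2003.01703.

Lobel, I., R. Paes Leme, A. Vladu. 2018. Multidimensional binary search for contextual decision-making. *Operations Research* 66(5).

Paes Leme, R., C. Podimata, J. Schneider. 2022. Corruption-robust contextual search through density updates. *COLT*. arXiv:2206.07528.

Sharma, D. 2026. When can unlabeled data pools replace membership queries? arXiv:2610.41001.
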